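# Below n² Samples: Tight Sample–Ratio Trade-offs for Undetermined Stochastic Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

One motivation for learning from input-solution pairs is to avoid estimating all the parameters of a hidden system. We determine how much can be gained from fewer pairs than parameters. For stochastic set cover on an unknown $n\times n$ bipartite graph, with $m$ approximately solved inputs whose optimal values are comparable, the best approximation ratio of any learner is $\widetilde\Theta((m/n^2)^{2/5})$. This holds from nearly linear $m$ up to $m=n^2$. If unsolved inputs are free, the best ratio becomes $\widetilde\Theta((m/n^2)^{1/3})$. For undirected shortest paths, the sample complexity of each fixed stretch between $2h-1$ and $2h+1$ is, up to constants, the maximum number of edges in a graph of girth greater than $2h$. For bipartite matching, $o(n^2)$ samples can be no better than guessing. All bounds are unconditional.

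## 1 Introduction

Tong [1] introduced undetermined stochastic combinatorial optimization (USCO), in which a learner sees inputs together with approximate solutions and must solve new inputs. The objective depends on an unknown distribution over configurations, and its values are never observed. The framework was proposed as an alternative to estimating a parameter for every pair of nodes, and it was tested on shortest paths, set cover and bipartite matching.

The theory does not say whether these $n^2$ parameters can really be avoided. The generalization bound of [1] is informative only when the sample size $m$ is at least of the order of the number of random configurations, and that number depends on how well the configuration distribution has been guessed. General results on learning from demonstrations [4, 5] need no such guess. For the class of all $2^{n^2}$ graphs, however, they need $m$ of order $n^2$. We therefore ask for the best ratio that any learner can reach when $m<n^2$.

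**Set cover.** Our main result answers this question up to logarithmic factors:

| Data | Best ratio from $m$ solutions | Solutions needed for ratio $\rho$ |
|---|---|---|
| Input-solution pairs | $\widetilde\Theta((m/n^2)^{2/5})$ | $\widetilde\Theta(\rho^{5/2}n^2)$ |
| Pairs and free unsolved inputs | $\widetilde\Theta((m/n^2)^{1/3})$ | $\widetilde\Theta(\rho^{3}n^2)$ |

The table applies for $n\ln^5n\le m\le n^2$. In particular, any constant ratio needs $\Omega(n^2/\log n)$ solutions, so no improvement of USCO-Solver can bypass the parameter count in the worst case. Below that count the ratio decays slowly, and unsolved inputs save a polynomial factor. Our learner uses no prior on configurations and allows arbitrary dependence between edges.

**Paths and matchings.** The other two problems of [1] behave differently. For paths, $\Theta(n^{3/2})$ samples suffice for stretch $3+\epsilon$ and are necessary for any fixed stretch below $5$, while stretch below $3$ needs $\Theta(n^2)$. For matchings there is no such trade-off.

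**Appendix.** Appendix A contains the proofs of the four theorems.

## 2 Preliminaries

### 2.1 Stochastic set cover

Let $|L|=|R|=n$. A configuration $c$ is a bipartite graph on $(L,R)$, and $N(u)\subseteq L$ denotes the neighbors of $u\in R$ in $c$. An input $x=(X,k)$ consists of $X\subseteq R$ and a budget $1\le k\le n$. A solution is a set $y\subseteq L$ with $|y|\le k$. For an unknown distribution $\phi_{true}$ over configurations, define
$$f(x,y,c)=|\{u\in X: y\cap N(u)\ne\emptyset\}|,\qquad F(x,y)=\mathbb E_{c\sim\phi_{true}}f(x,y,c),$$
and let $\mathrm{OPT}(x)=\max_yF(x,y)$.

### 2.2 Learning settings

Fix constants $\alpha\in(0,1)$ and $\Lambda\ge2$. An *instance* consists of $\phi_{true}$ and a distribution $\mathcal D$ over pairs $(x,y)$ such that, for some $A>0$ and throughout the support of $\mathcal D$,
$$F(x,y)\ge\alpha\,\mathrm{OPT}(x),\qquad A\le\mathrm{OPT}(x)\le\Lambda A.$$
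The second condition is weaker than the assumption in [1, Theorem 2] that all values of $f$ lie in a fixed positive interval.

A learner receives $m$ independent pairs from $\mathcal D$ and a fresh test input $x$, and it returns a solution $\hat y$. Its *ratio* is $\mathbb E[F(x,\hat y)/\mathrm{OPT}(x)]$, which is one minus the expected approximation loss of [1]. Let $\rho(n,m)$ be the best worst-case ratio of a randomized learner. Let $\rho^+(n,m)$ be the same quantity when the learner is also given the distribution of $x$.

For set cover we write $\ell=\ln n$ and assume that $n$ is large and $n\ell^5\le m\le n^2$. Constants in $O$, $\Omega$ and $\gtrsim$ depend only on $\alpha$ and $\Lambda$.

## 3 A learning framework

We first describe a learner for regular data and then state its guarantee. A reduction in Appendix A.1 splits arbitrary data into regular pieces.

### 3.1 The learner

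Set
$$T=\lceil\log_2n\rceil,\qquad\theta=\frac{\alpha}{16\Lambda(T+1)^2},\qquad b=\Big\lfloor\frac m{90\ell}\Big\rfloor,\qquad\gamma=\frac{\theta b}{n^2}.$$
Then $\theta b/n\ge12\ell$, $\gamma\le1$ and $\gamma=\Theta(m/(n^2\ell^3))$.

For positive integers $\kappa$ and $s$, a distribution of pairs is *$(\kappa,s)$-regular* if:

- $|X|\le s$ always;
- $\kappa\le k<2\kappa$ whenever $X\neq\emptyset$;
- each frequency $p_u=\Pr[u\in X]$ is zero or at least $\theta s/n$.

To *pick an element* of $X$ means to choose each $u\in X$ with probability $1/s$, and nothing with the remaining probability.

**The sieve.** Two of our rules use the following process. It has two versions. Version I uses only solved inputs and has $Q=\lceil\sqrt s\rceil$. Version II also uses unsolved inputs and has $Q=\min(s,\lceil\gamma^{-1/3}\rceil)$.

From a first batch of $b$ samples, form the set $Z$ of all $(v,u)$ such that some sample has $v\in y$ and $u\in X$. Set $\lambda_u=1$ for all $u\in R$. With respect to the current $Z$ and $\lambda$, define
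$$\mathrm{score}(v\mid X)=\sum_{u\in X:\,(v,u)\in Z}\lambda_u .$$
Take a second batch $((X_i,k_i),y_i)$, $i=1,\dots,b$. Round $i$ has three steps.

- **Step 1.** Perform $Q$ *marking steps*. Each examines a set $X'$, which is $X_i$ in version I and comes from a fresh unsolved input in version II. It selects a node $v$ maximizing $\mathrm{score}(v\mid X')$. The pairs of $Z\cap(\{v\}\times X')$ are *marked* and removed from $Z$.
- **Step 2.** The pairs of $Z\cap(y_i\times X_i)$ are *promoted*. They stay in $Z$.
- **Step 3.** Let $d_{i,u}\le2\kappa$ and $z_{i,u}\le Q$ count the pairs at $u$ promoted and marked in this round. Multiply $\lambda_u$ by
$$1+\frac{d_{i,u}}{4\kappa}-\frac{z_{i,u}}{2Q}.$$

Let $\Pi_u$ be the set of $v$ for which $(v,u)$ is ever promoted.

**Inference.** The learner applies one of five rules, chosen uniformly at random, to the test input. It returns $\emptyset$ if $X=\emptyset$ or if the rule produces nothing.

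- **Guess.** Return a uniformly random $\kappa$-subset of $L$.
- **Copy.** Pick an element $u\in X$ and find the first of $b$ samples whose input contains $u$. Return a random $\kappa$-subset of its solution, or the whole solution if it is smaller.
- **Fit.** Let $b'=\lceil40b\ell\rceil$. For $u\in R$ and nonempty $S\subseteq L$, let $\xi(u,S)$ count the pairs with $u\in X$ and $y\cap S\ne\emptyset$ among $b'$ samples. Insert the test input at a random position among $b'-1$ further inputs. Find the lexicographically first list of feasible solutions to these inputs whose corresponding count is at least $\xi(u,S)/4$ whenever $\xi(u,S)\ge20|S|\ell$. Return the solution at the test position.
- **Mark.** Choose one of the $bQ$ marking steps uniformly. Run the sieve up to that step, with the test input as the input examined there (in version I, as the input of that whole round). Return the selected node.
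- **Promote.** Run the sieve. Then, $\kappa$ times independently, pick an element $u\in X$ and draw a uniform node from $\Pi_u$, if possible. Return the nodes drawn.

### 3.2 Generalization bound

**Theorem 1.** *We have*
$$\rho(n,m)\gtrsim\ell^{-4}(m/n^2)^{2/5},\qquad\rho^+(n,m)\gtrsim\ell^{-4}(m/n^2)^{1/3}.$$
*The second bound needs only $O((mn)^{2/3})$ unsolved inputs.*

To see where the exponents come from, consider an edge that the sample solutions use $\mu\le1$ times per batch on average. Guess recovers a fraction $\kappa\gamma s/\mu$ of its contribution, and Copy recovers $1/s$. Version I of the sieve recovers $\mu/(\kappa\sqrt s)$, through either Mark or Promote. These three fractions satisfy
$$\frac{\kappa\gamma s}{\mu}\cdot\frac{\mu}{\kappa\sqrt s}\cdot\Big(\frac1s\Big)^{1/2}=\gamma,$$
so one of them is at least $\gamma^{2/5}$. Fit handles the edges with $\mu>1$.

## 4 Lower bounds

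Both lower bounds use a single hidden graph as $\phi_{true}$. They therefore also hold in the independent-edge model of [1], with edge probabilities in $\{0,1\}$. In both, the sample solution can be taken to be a function of the input.

### 4.1 Solved inputs only

**Theorem 2.** *We have $\rho(n,m)=O(\ell^4(m/n^2)^{2/5})$, even when the sample solutions are $(1-o(1))$-optimal.*

**Instance construction.** Put
$$k=\lceil1400\ell\rceil,\quad a=\lfloor(n^2/m)^{1/5}\rfloor,\quad M=(m+1)k,\quad g=\lceil2M/n\rceil,\quad P=4kag.$$
A *block* is a uniformly random $a$-subset of $R$. Fill the following pools with independent blocks:

- a *signal pool* of $P$ blocks for each $v\in L$;
- a *junk pool* of $aP/2$ blocks for each $v\in L$;
- one *decoy pool* of $2aM$ blocks.

The hidden graph joins $v$ to every element of every block in its signal pool.

A sample consists of $k$ independent *groups*. Each group has a uniform label $v\in L$ and $a$ *slots*, and a fair coin decides its type.

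- In a **signal group**, one uniformly chosen slot draws from the signal pool of $v$. Every other slot, by a fair coin, draws from the decoy pool or receives a fresh block.
- In a **junk group**, every slot, by a fair coin, draws from the decoy pool or from the junk pool of $v$.

Draws are uniform and with replacement. The set $X$ is the union of the $ka$ blocks, the budget is $k$, and $y$ is the set of labels.

The two kinds of noise defeat two different strategies. A block that repeats with the same label is about $a$ times more likely to be junk than signal, which prevents the learner from identifying edges. A test block that has been seen just once is almost always a decoy, which prevents the learner from recovering the test labels.

### 4.2 Free unsolved inputs

Unsolved inputs would expose the decoys. The exponent $1/3$ remains a barrier.

**Theorem 3.** *We have $\rho^+(n,m)=O((m\ell/n^2)^{1/3})$, even when $k=1$, all sample solutions are optimal, and $\mathrm{OPT}(x)$ is constant.*

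Theorems 1–3 give the table in Section 1.

## 5 Paths and matchings

### 5.1 Stochastic shortest path

Consider the complete undirected graph on $n$ nodes, with unknown expected edge lengths in $[1,W]$. An input is a pair of distinct nodes, and a sample solution is a shortest path for the expected lengths. The *stretch* of a learner is $\mathbb E F(x,\hat y)/\mathbb E\,\mathrm{OPT}(x)$, the population form of the measure used in [3]. Let $\mathrm{ex}_h(n)$ be the maximum number of edges in an $n$-node simple graph with no cycle of length at most $2h$.

**Theorem 4.** *Let $h\ge1$ be an integer.*

*(a) A polynomial-time learner has stretch at most $2h-1+W\,\mathrm{ex}_h(n)/m$.*

*(b) For every $\epsilon>0$ there are $W,\delta>0$ such that, for large $n$ and $m\le\delta\,\mathrm{ex}_h(n)$, every learner has stretch at least $2h+1-\epsilon$ on some instance.*

Thus a fixed stretch in $(2h-1,2h+1)$ has sample complexity $\Theta(\mathrm{ex}_h(n))$ for every sufficiently large constant $W$. This quantity is $O(n^{1+1/h})$, and that order is attained for $h=1,2,3,5$ [9, 16]. The theorem does not assume the girth conjecture.

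### 5.2 Stochastic bipartite matching

Here an input is a pair of equal-sized subsets of $L$ and $R$, and the goal is a cheapest perfect matching between them. Let $n$ be even and let expected costs lie in $[1,W]$.

Split each side into pairs, obtaining $n^2/4$ edge-disjoint $2\times2$ inputs, and take the uniform distribution on them. In each input, independently choose one of the two matchings. Give its edges cost $1$ and the other two edges cost $W$. On an unseen input, any learner chooses the expensive matching with probability $1/2$. Its expected cost ratio is therefore at least
$$1+\frac{W-1}2\Big(1-\frac{4m}{n^2}\Big).$$
For $m=o(n^2)$, this tends to the ratio of a random guess.

## 6 Further discussions

**Related work.** The model and the three problems come from [1]. Subsequent work [2, 3] refines the guarantees of random-configuration methods and transfers them between tasks. Competing with a demonstrator without identifying its objective goes back to apprenticeship learning [4]. Joshi et al. [5] give sample bounds logarithmic in the size of the reward class, and Bärmann et al. [6] give online bounds for linear objectives. Those guarantees are additive. We know of no earlier matching multiplicative bounds below the parameter count for USCO. Optimization from samples [7, 8] also concerns coverage, but its data reveal objective values or covered elements. The worst-case value of unlabeled data has been studied for classification [14].

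Several tools are borrowed. Fit is a transductive form of the moment matching in [4]. Placing the test input at a random position is the leave-one-out argument of [11]. The sieve uses multiplicative weights [12], and Theorem 2 uses the switching method [13]. Theorem 4 combines the girth argument for spanners [9] with short cycle decomposition [10]. Its learner, unlike a spanner algorithm, never sees a length.

**Limitations.** The Fit rule takes exponential time, so Theorem 1 is a statement about samples. The other four rules run in polynomial time. Theorem 2 uses nearly optimal solutions and a logarithmic budget. If solutions must be exactly optimal and no unsolved inputs are available, our results only place the exponent in $[1/3,2/5]$. We treat $\Lambda$ as a constant and have not optimized the logarithms. Finally, Theorem 4(a) bounds a ratio of expectations, not the expectation of the per-input ratio.

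## A Proofs

Chernoff bounds apply to sums of independent Bernoulli variables. They also apply to sums of independent variables $|B\cap X|$, where $X$ is fixed and $B$ is a uniform subset of a given size [15]. We often use the following consequence.

**Fact.** If each of $n$ such sums has mean $O(\ell)$, then their maximum is $O(\ell)$ in expectation and with probability at least $1-n^{-6}$.

### A.1 Proof of Theorem 1

The main step is the following lemma, proved in Section A.1.1. It makes no assumption about the quality of $y$.

**Lemma 1.** *On a $(\kappa,s)$-regular distribution, the learner of Section 3.1 uses at most $82b\ell$ samples and satisfies, for every configuration $c$,*
$$\mathbb E f(x,\hat y,c)\gtrsim\gamma^\omega\,\mathbb E f(x,y,c),$$
*where $\omega=2/5$ in version I and $\omega=1/3$ in version II.*

We split the data into regular pieces. For each power of two $\kappa\le n$, let $\mathcal X_0$ be the set of inputs with $\kappa\le k<2\kappa$, and let $R_0=R$. For $j=0,\dots,T$, put $s_j=2^{T-j}$ and $\tau_j=\theta s_j/n$, and take $b$ fresh samples, shared by all $\kappa$. Let $R_{j+1}$ consist of the elements $u\in R_j$ for which fewer than $2b\tau_j$ of these samples have $x\in\mathcal X_j$ and $u\in X$. Set
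$$\mathcal X_{j+1}=\{x\in\mathcal X_j:|X\cap R_{j+1}|\le s_j/2\}.$$
Piece $(\kappa,j)$ replaces $X$ by $X\cap(R_j\setminus R_{j+1})$ when $x\in\mathcal X_j$, and by $\emptyset$ otherwise.

We have $b\tau_j\ge12\ell$. By Chernoff bounds, with probability at least $1/2$ the following holds for all $\kappa$ and $j$: the probability $\Pr[x\in\mathcal X_j,\,u\in X]$ is at least $\tau_j$ for $u\in R_j\setminus R_{j+1}$, and at most $4\tau_j$ for $u\in R_{j+1}$. Condition on this event. Each piece is then $(\kappa,s_j)$-regular, and Markov's inequality gives
$$\Pr[x\in\mathcal X_j\setminus\mathcal X_{j+1}]\le\frac{4n\tau_j}{s_j/2}=8\theta.$$

An input in $\mathcal X_{T+1}$ has $X\cap R_{T+1}=\emptyset$, so its set $X$ is the disjoint union of its pieces. The inputs that lie in $\mathcal X_{T+1}$ for no $\kappa$ have total probability at most $8\theta(T+1)^2=\alpha/(2\Lambda)$. They contribute at most $\alpha A/2$ to $\mathbb EF(x,y)\ge\alpha A$. Since coverage is additive over elements, the values of the sample solutions on the pieces sum to at least $\alpha A/2$ in expectation.

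Choose a piece uniformly, apply Lemma 1 with fresh samples, and average over $c\sim\phi_{true}$. This gives $\mathbb EF(x,\hat y)\gtrsim\gamma^\omega A/\ell^2$. Dividing by $\Lambda A$ and using $\gamma=\Theta(m/(n^2\ell^3))$ proves both bounds. We used at most $(T+1)b+82b\ell\le m$ samples. Version II uses $bQ\le2b\gamma^{-1/3}=O((mn)^{2/3})$ unsolved inputs. ∎

#### A.1.1 Proof of Lemma 1

Fix $c$. If a sample has $u\in X$ and $y\cap N(u)\ne\emptyset$, its *witness* at $u$ is the pair $(v,u)$, where $v$ is the first node of $y\cap N(u)$ in a fixed order. Let $J_e$ be the probability that $e$ is a witness of a sample, and let $\mu_e=bJ_e$. Then
$$\sum_eJ_e=\mathbb Ef(x,y,c),\qquad\sum_vJ_{(v,u)}\le p_u.$$
We consider only pairs with $J_e>0$. These are edges of $c$, and their elements satisfy $bp_u\ge12s\ell$.

For a given rule, let $G_u=\Pr[u\in X,\ \hat y\cap N(u)\ne\emptyset]$. The rule *secures* a factor $r_e$ on a set of pairs if $\sum_uG_u\gtrsim\sum_eJ_e\min(1,r_e)$, with the sum taken over that set. It suffices to show that every pair is secured by some rule with a factor $\Omega(\gamma^\omega)$.

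**Guess.** We have
$$G_u\gtrsim p_u\min\Big(1,\frac{\kappa|N(u)|}n\Big)\ge\sum_{v\in N(u)}\min\Big(J_{(v,u)},\frac{\kappa p_u}n\Big).$$
Since $\kappa p_u/(nJ_e)\ge\kappa\gamma s/\mu_e$, Guess secures $\kappa\gamma s/\mu_e$ on all pairs. This settles the pairs with $\mu_e<\gamma$.

**Copy.** With probability at least $1/2$, some sample contains $u$. The first such sample has a witness at $u$ with probability $\sum_vJ_{(v,u)}/p_u$. The random subset retains that witness with probability at least $1/2$. Hence $G_u\ge\sum_vJ_{(v,u)}/(4s)$, and Copy secures $1/s$ on all pairs.

**Fit.** Let $\xi'(u,S)$ be the count attained on the second list of inputs by their own solutions under the sampling distribution. The counts $\xi$ and $\xi'$ are independent binomial variables with parameters $b'$ and $q=\Pr[u\in X,\ y\cap S\ne\emptyset]$. Therefore
$$\mathbb E\big[(3/2)^{\xi}2^{-\xi'}\big]=(1-q^2/4)^{b'}\le1.$$
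If $\xi\ge20|S|\ell$ and $\xi'<\xi/4$, the variable inside the expectation is at least $e^{\xi/5}\ge n^{4|S|}$. By Markov's inequality and a union bound over $(u,S)$, the list sought by Fit exists with probability at least $1-2n^{-2}$.

Now let $S=\{v:\mu_{(v,u)}>1\}$, assumed nonempty. Then $q\ge\sum_{v\in S}J_{(v,u)}$, so $b'q\ge40|S|\ell$. With probability at least $1-n^{-5}$ we have $\xi(u,S)\ge b'q/2\ge20|S|\ell$. So with probability at least $1/2$, the computed list covers $u$ in at least $b'q/8$ positions. The test position is uniform and independent of the ordered list of inputs, so $G_u\ge q/16$. Thus Fit secures the factor $1$ on pairs with $\mu_e>1$.

It remains to treat the pairs with $\gamma\le\mu_e\le1$.

**Few pairs are promoted at each element.** Scores can only decrease during a round. In version I, every score after Step 1 is therefore at most the average of the $Q$ scores selected in that step. Since $|y_i|\le2\kappa$ when $X_i\ne\emptyset$,
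$$\sum_u\lambda_ud_{i,u}\le\frac{2\kappa}Q\sum_u\lambda_uz_{i,u}.\tag{1}$$
In version II, (1) holds in conditional expectation given the previous rounds. Indeed, $X_i$ and the sets examined in Step 1 are independent and identically distributed, and $\mathbb E_X\max_v\mathrm{score}(v\mid X)$ decreases as $Z$ shrinks.

In both versions, $\sum_u\lambda_u$ is thus a positive supermartingale starting at $n$. With probability at least $1-n^{-4}$, every final weight is at most $n^5$. For $t,t'\in[0,1/2]$ we have $\ln(1+t-t')\ge t/2-3t'/2$, so on this event
$$5\ell\ge\frac{|\Pi_u|}{8\kappa}-\frac3{4Q}\sum_iz_{i,u}.$$
With probability at least $1-n^{-4}$, the first batch contains $u$ at most $2bp_u$ times. Then $\sum_iz_{i,u}\le4\kappa bp_u$, because each pair is marked at most once. Using $bp_u\ge12s\ell\ge12Q\ell$, we obtain, except with probability $2n^{-4}$,
$$|\Pi_u|\le40\kappa\ell+\frac{24\kappa^2bp_u}Q\le\Delta_u:=\frac{28\kappa^2bp_u}Q.\tag{2}$$

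**Each pair is often marked or often promoted.** Let $E_e$ be the event that $e$ is a witness in both batches and is promoted. Call $e$ *promotable* if $\Pr[E_e]\ge\mu_e^2/8$. We claim that any other pair satisfies
$$\Pr[e\text{ is marked}]\ge\begin{cases}\mu_e^2/8&\text{in version I},\\ \mu_e/4&\text{in version II}.\end{cases}\tag{3}$$
A pair is a witness in a given batch with probability at least $1-e^{-\mu_e}\ge\mu_e/2$. A pair that is a witness in both batches is marked or promoted. This proves (3) in version I.

For version II, let $H$ be the event that $e$ is a witness in the first batch and is never marked. Let $H_i$ be the event that $e$ is a witness in the first batch, remains in $Z$ after Step 1 of round $i$, and was not a witness in an earlier round. The event $H_i$ is independent of the $i$th sample of the second batch. The events "$H_i$ holds and $e$ is a witness in round $i$" are disjoint, and each implies $E_e$. Moreover, $H\setminus E_e\subseteq H_i$ for every $i$. Hence
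$$\Pr[E_e]\ge J_e\sum_i\Pr[H_i]\ge\mu_e\Pr[H\setminus E_e].$$
It follows that $\Pr[H]\le2\Pr[E_e]/\mu_e<\mu_e/4$ when $e$ is not promotable, which proves (3).

**Mark.** A marking step marks at most one pair at $u$. If that pair is an edge, the selected node covers $u$. Therefore
$$G_u\ge\frac1{bQ}\sum_{v\in N(u)}\Pr[(v,u)\text{ is marked}].$$
By (3), on the pairs that are not promotable, Mark secures $\mu_e/Q$ in version I and $1/Q$ in version II.

**Promote.** Fix $u$, and let $I$ be the set of promotable pairs at $u$, assumed nonempty. Put $\nu=\sum_{e\in I}\mu_e^2$ and $Y=\sum_{e\in I}\mathbf 1[E_e]$. Then $\mathbb EY\ge\nu/8$.

Distinct pairs $e,e'$ at $u$ cannot be witnesses of the same sample. So both are witnesses in a given batch with probability at most $\mu_e\mu_{e'}$. As the batches are independent, $\mathbb E[Y(Y-1)]\le\nu^2$.

Let $\eta=\kappa/(s\Delta_u)\le1$. When (2) holds and $u\in X$, Promote covers $u$ with probability at least
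$$1-\Big(1-\frac Y{s\Delta_u}\Big)^\kappa\ge\tfrac12\min(1,\eta Y).$$
Put $\eta'=\min(\eta,1/(8\nu))$. Bonferroni's inequality gives
$$\mathbb E\min(1,\eta'Y)\ge\mathbb E\big[1-(1-\eta')^Y\big]\ge\eta'\,\mathbb EY-\frac{\eta'^2}2\,\mathbb E[Y(Y-1)]\ge\frac{\eta'\nu}{16}.$$
The failure of (2) accounts for at most $2n^{-4}\eta'|I|$ of the left side. This is at most $\eta'\nu/32$, because $\mu_e\ge\gamma\ge12\ell/n$. Consequently,
$$G_u\gtrsim p_u\min(1,\eta\nu)\ge\sum_{e\in I}\min(J_e,\ p_u\eta\mu_e^2).$$
Since $p_u\eta\mu_e^2/J_e=\mu_eQ/(28\kappa s)$, Promote secures $\mu_eQ/(\kappa s)$ on the promotable pairs.

**Combining the rules.** In version I, either Mark or Promote secures $\mu_e/(2\kappa\sqrt s)$ on each remaining pair. The product of this factor, the factor of Guess, and the square root of the factor of Copy is $\gamma/2$. One of the three factors is therefore at least $(\gamma/2)^{2/5}$.

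In version II, Copy suffices if $s<\gamma^{-1/3}$. Otherwise $Q=\lceil\gamma^{-1/3}\rceil$, and Mark secures $\gamma^{1/3}/2$ on the pairs that are not promotable. On a promotable pair, the factors of Guess and Promote have product $\gamma Q\ge\gamma^{2/3}$, so one of them is at least $\gamma^{1/3}$.

Finally, Fit uses at most $2b'\le82b\ell$ samples, and every other rule uses at most $2b$. ∎

### A.2 Proof of Theorem 2

We may assume $a\ge\ell^2$, since otherwise the bound is trivial. We have
$$a\le n^{1/5},\qquad|X|\le ka^2,\qquad\frac gP=\frac1{4ka},\qquad\frac{a^4g}n\le\frac{6k}a.\tag{4}$$
The last inequality follows from $g\le6mk/n$ and $a^5\le n^2/m$. The following lemma is proved in Section A.2.1.

**Lemma 2.** *For the process of Section 4.1, every learner has $\mathbb EF(x,\hat y)=O(\ell^4/a)$, where the expectation includes the choice of pools.*

We check that the process almost always produces legal samples. Let $U$ be the union of the signal blocks of one sample, so that $F(x,y)\ge|U|$.

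By Hoeffding's inequality, the number of signal groups lies in $[0.45k,0.55k]$ except with probability $2n^{-7}$. Expose the signal blocks in order. Each meets an earlier one with conditional probability at most $k/n+ka^2/n\le n^{-1/2}$. So, except with probability $n^{-6}$, fewer than $15$ do. On these events, $0.4ka\le|U|\le0.55ka$.

The signal-pool entries not drawn by this sample are independent of $X$. For any one label, their intersection sizes with $X$ have total mean at most
$$P\cdot a\cdot\frac{ka^2}n\le\frac{24k^3}a=O(\ell).\tag{5}$$
By the Fact, $\mathrm{OPT}(x)\le|U|+O(k\ell)$ except with probability $n^{-6}$.

Thus, except with probability $O(n^{-6})$, a sample is *valid*, meaning that
$$0.4ka\le\mathrm{OPT}(x)\le0.8ka,\qquad F(x,y)\ge(1-O(1/\ell))\,\mathrm{OPT}(x).$$
For each choice of pools, let $\mathcal D$ be the law of a sample conditioned on validity. If no valid sample exists, use any fixed legal instance. This changes the joint law of the graph and the $m+1$ pairs by $O(n^{-4})$ in total variation. By Lemma 2, the learner's ratio, averaged over these instances, is
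$$O\Big(\frac{\ell^4/a}{ka}\Big)+O(n^{-4})=O(\ell^3/a^2).$$
Some instance attains at most this average, which proves the bound.

It remains to make $y$ a function of $x$. A sample contains a fresh block except with probability $(1/2+2^{-a})^k$. That block lies inside the input of another sample with probability at most $(ka^2/n)^a$. Hence the $m+1$ inputs are distinct except with probability $O(n^{-4})$. We can therefore draw one solution for each input, once and for all, from its conditional law under $\mathcal D$. This changes the averaged ratio by $O(n^{-4})$. ∎

#### A.2.1 Proof of Lemma 2

Fix the learner's random bits. Partition the slots of all $M$ training and test groups into *classes*. Two slots belong to the same class if they drew the same pool entry, and each fresh slot is a class by itself.

Give the learner the information $\mathcal O$ consisting of the grouping of the slots, the training labels, the partition into classes, and the block of each class. This determines its actual data, and hence $\hat y$. The *hidden state* consists of the test labels and the types of all groups and slots.

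Given the labels, types and partition, the blocks of the classes are independent and uniform. The posterior weight of a hidden state consistent with $\mathcal O$ is therefore proportional to the product of the following factors:

- $2^{-a}$ for each junk group, and $(2/a)2^{-a}$ for each signal group;
- $p(p-1)\cdots(p-j+1)/p^q$ for each pool of size $p$ that supplies $q$ slots forming $j$ classes.

Call a state *typical* if each label is used by at most $g$ groups and each signal class has at most $k$ slots. The first condition fails with probability $n^{-\omega(1)}$, since $M/n\ge\ell^5$. Given the first, the second fails with probability at most $nP(g/P)^k\le n^{-5}$. Atypical states thus contribute $O(n^{-4})$ to $\mathbb EF(x,\hat y)$. We bound the rest using three switchings, each of which preserves $\mathcal O$.

**Switching 1.** *If a class $\beta$ has no test slot, then*
$$\Pr[\text{typical, and }\beta\text{ is a signal class}\mid\mathcal O]\le4/a.\tag{6}$$
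In such a state, $\beta$ occupies $r\le k$ groups with a common label $v$. Turn these into junk groups. Make $\beta$ a junk class, and make each of their fresh slots a singleton junk class. Given $\beta$, this map is injective.

The group factors are multiplied by $(a/2)^r$, and the factor of the signal pool by at least $P^{r-1}$. The junk pool gains at most $ra$ classes and supplies at most $ag$ slots in total. Its factor is multiplied by at least
$$(aP/2)^{1-r}(1-2g/P)^{ra}\ge\tfrac12(aP/2)^{1-r},$$
where we used (4). The posterior weight is therefore multiplied by at least $a/4$. The weights of the images sum to at most one, which proves (6).

**Switching 2.** *If $\beta$ consists of one test slot and one training slot, then*
$$\Pr[\text{typical, and }\beta\text{ is a signal class}\mid\mathcal O]\le4/(ka^2).\tag{7}$$
Turn both groups into junk groups. Make $\beta$ a decoy class, and make their fresh slots singleton junk classes. Then give the test group any one of the $n$ labels. Each state has $n$ images. Distinct states have disjoint sets of images, because the original test label equals the observed training label.

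The group factors are multiplied by $(a/2)^2$, and the signal factor by at least $P$. The decoy pool has size $2aM$ and supplies at most $aM$ slots, so its factor is multiplied by at least $1/(4aM)$. The junk factors are multiplied by at least $(1-4g/P)^{2a}\ge1/2$. The images of a state therefore have total weight at least $naP/(32M)\ge ka^2/4$ times its own. This proves (7).

**Switching 3.** *For a given test group and label $v$,*
$$\Pr[\text{typical, and the group has label }v\text{ and a singleton signal class}\mid\mathcal O]\le2/n.\tag{8}$$
Replace its label by each of the $n$ labels in turn. Each image has at least $1-g/P\ge1/2$ times the original weight, and all images are distinct. This proves (8).

We now use
$$F(x,\hat y)\le\sum_{v\in\hat y}\ \sum_{B\text{ in the signal pool of }v}|B\cap X|,$$
and divide the pool entries into three kinds.

**Entries never drawn.** Their blocks are independent of $\mathcal O$ and the hidden state. By (5), they contribute at most $24k^4/a$ in expectation.

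**Entries drawn only in training.** For each label $v$, sum $|B\cap X|$ over the classes that have no test slot and have a training slot with label $v$. Given the partition, the labels and $X$, these blocks are independent and uniform. If no label is used more than $g$ times, there are at most $ag$ such classes, and the mean of the sum is at most $ka^4g/n=O(1)$. By the Fact, the maximum over $v$ has expectation $O(\ell)$. These sums and $\hat y$ are determined by $\mathcal O$. By (6), the contribution is at most $(4/a)\cdot k\cdot O(\ell)=O(\ell^2/a)$.

**Entries drawn by the test input.** Each contributes at most $a$. It suffices to bound the expected number of test signal groups whose label is in $\hat y$. There are four cases for the class of such a group's signal slot.

1. It is a singleton. By (8), the expected number is at most $2k^2/n$.
2. It contains another test slot. Two test labels then coincide, so the expected number is at most $k^2/n$.
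3. It contains at least two training slots. The expected number is at most $k(g/P)^2\le1/a^2$.
4. It consists of the test slot and one training slot.

For the last case, let $K_v$ count the test slots that share a class with a training slot of label $v$. Condition on all labels and types and on the training draws, with no label used more than $g$ times. The $ka$ test slots draw independently. Each is counted with probability at most
$$\max\Big(\frac gP,\ \frac{2g}P,\ \frac g{2M}\Big)\le\frac1{2ka}.$$
By the Fact, $\mathbb E\max_vK_v=O(\ell)$. By (7), the expected number in case 4 is at most $(4/(ka^2))\cdot k\cdot O(\ell)=O(\ell/a^2)$.

Entries drawn by the test input thus contribute $O(\ell/a)$. Adding the three kinds gives $O(\ell^4/a)$. ∎

### A.3 Proof of Theorem 3

Let $r=(m\ell/n^2)^{1/3}$. We may assume $r\le1$. Put $s=\lceil\ell/r\rceil$ and $t=\lceil m/r\rceil$. Draw independent uniform $s$-subsets $X_1,\dots,X_t$ of $R$ and independent uniform labels $v_1,\dots,v_t\in L$.

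The hidden graph is $\bigcup_i\{v_i\}\times X_i$, and $\mathcal D$ is uniform on the pairs $((X_i,1),\{v_i\})$. Every sample solution is optimal and has value $s$. Give all the sets $X_i$ to the learner.

The test index $i$ occurs in the training data with probability at most $m/t\le r$. Otherwise $v_i$ is independent of the learner's view and is guessed with probability at most $1/n$. Any other node $v$ has value at most
$$\sum_{j\ne i:\,v_j=v}|X_j\cap X_i|.$$
With probability $1-n^{-\omega(1)}$, each label is used at most $2t/n$ times. Given such labels and $X_i$, each of these sums has mean at most $2ts^2/n^2\le16\ell$. By the Fact, their maximum has expectation $O(\ell)$. The averaged ratio is therefore at most
$$r+1/n+O(\ell/s)=O(r).$$
The sets $X_i$ are distinct with probability $1-n^{-\omega(1)}$. So the bound is attained, up to a constant, by an instance in which $y$ is a function of $x$. ∎

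### A.4 Proof of Theorem 4

**(a)** Insert the test pair at a uniformly random position in the list of training pairs. View the $m+1$ pairs as the edges of a multigraph. Repeatedly remove a cycle of length at most $2h$, counting two parallel edges as a cycle. Use a deterministic rule that depends only on the ordered list of pairs. At most $\mathrm{ex}_h(n)$ edges remain.

If the test edge lies on a removed cycle, concatenate the sample paths of the other edges of that cycle and erase any loops. Otherwise, return the direct edge, whose length is at most $W$.

Fix the ordered list of $m+1$ pairs and their solutions, and sum the output lengths over all positions of the test pair. Each solution is used for at most $2h-1$ other positions. The sum is therefore at most
$$(2h-1)\sum_{i=1}^{m+1}F(x_i,y_i)+W\,\mathrm{ex}_h(n).$$
The test position is uniform and independent of the ordered list. Dividing by $m+1$, taking expectations and using $\mathrm{OPT}(x)\ge1$ proves (a).

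**(b)** Fix an integer $q\ge2$. Start from a graph attaining $\mathrm{ex}_h(n)$, keep a random set of $\lfloor n/q\rfloor$ nodes, and then keep the edges of a random cut. For large $n$, some outcome is a bipartite graph $G$ with at least $\mathrm{ex}_h(n)/(8q^2)$ edges. Its girth is at least $2h+2$.

Replace each node of $G$ by a cluster of $q$ nodes, with internal edges of length $1$. For each edge of $G$, independently choose one of the $q^2$ edges between its two clusters as its *bridge*, and give the bridge length $q$. Give every other edge length $W=(2h+1)q$.

An input is a uniformly random edge of $G$, represented by the first nodes of its two clusters. Its unique shortest path uses that edge's bridge and has length at most $q+2$. A sample thus reveals only its own bridge.

The test edge is unseen with probability at least $1-8\delta q^2$. In that case, its bridge is uniform and independent of the learner's view. A path of length less than $W$ uses only internal edges and at most $2h$ bridges. By the girth of $G$, it must use the test bridge, and it uses no other edge between the two test clusters. The learner outputs such a path with probability at most $q^{-2}$. Its stretch, averaged over the bridges, is therefore at least
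$$(2h+1)\,\frac q{q+2}\,\big(1-8\delta q^2-q^{-2}\big).$$
Taking $q$ large and then $\delta$ small proves (b). ∎
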